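\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lim}{\mathcal{S}}
\newcommand{\x}{\bar{x}}
\newcommand{\vb}{\bar{v}}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\ri}{ri}
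\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[Semismoothness from two-sided cone reducibility]{Semismoothness from cone reducibility of a convex function and its conjugate, and Clarke Jacobians for regularized least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that if a convex function and its conjugate are $\C^2$-cone reducible at the two components of a subgradient pair, then the proximal map is semismooth at their sum. If the reductions are $\C^\infty$, it is strongly semismooth. Nothing is assumed about the reducing cones, and no spectral or semialgebraic structure is used. Reducibility on one side is not enough, even when it is $\C^\infty$ and holds at every point. The proofs rest on a local diffeomorphism, available whenever the conjugate is cone reducible, between the graph of the subdifferential and the graph of the normal cone map of a single face. This diffeomorphism also determines the whole generalized Hessian. For regularized least-squares problems it yields an exact criterion for semismoothness of the solution map and exact formulas for its Bouligand and Clarke Jacobians, which answers a question of Smulansky, Hoheisel and Nghia.
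\end{abstract}

\maketitle

\section{Introduction}

Two notions underlie much of the local theory of nonsmooth convex optimization. \emph{Cone reducibility} \cite{BS 00} says that a set becomes a convex cone after a smooth change of coordinates. It is the standard hypothesis in second-order conditions and sensitivity analysis. \emph{Semismoothness} \cite{QS 93} says that Jacobians at nearby points approximate a Lipschitz map well. It is the standard hypothesis for superlinear convergence of Newton's method, and its strong form gives quadratic convergence. The familiar examples have both properties, but the two are usually verified by unrelated arguments.

They meet in the study of the solution map
\begin{equation}\label{eq:S}
S(A,b,\lambda):=\argmin_{x\in\R^n}\;\frac12\|Ax-b\|^2+\lambda r(x),
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $\lambda>0$, and $r$ is closed, proper and convex. Let $\x\in S(\bar A,\bar b,\bar\lambda)$ and $\vb:=\bar A^T(\bar b-\bar A\x)/\bar\lambda$, and suppose that the conjugate $r^*$ is $\C^2$-cone reducible at $\vb$. Cui, Hoheisel, Nghia and Sun \cite{CHNS 24} proved that $S$ is single-valued and Lipschitz near $(\bar A,\bar b,\bar\lambda)$ if and only if
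\begin{equation}\label{eq:CQ}
\ker\bar A\cap\para\partial r^*(\vb)=\{0\}.
\end{equation}
Smulansky, Hoheisel and Nghia \cite{SHN 26} identified $\para\partial r^*(\vb)$ as the kernel of the generalized Hessian of $r$. They obtained semismoothness of $S$ under the additional assumption that $\partial r$ is semismooth* in the sense of \cite{GfO 21}, and they asked for explicit formulas for the Clarke Jacobian of $S$. We examine when that assumption follows from reducibility, and we compute the Jacobian.

\subsection{Contributions}
Fix $\vb\in\partial r(\x)$. We call $F:=\partial r^*(\vb)$ the \emph{face} determined by $\vb$. It is the convex set on which $r-\ip{\vb}{\cdot}$ is minimal, and it contains $\x$.

\medskip\noindent
I) Our main result is Theorem~\ref{thm:main}: \emph{if $r$ is $\C^2$-cone reducible at $\x$ and $r^*$ is $\C^2$-cone reducible at $\vb$, then $\prox_r$ is semismooth at $\x+\vb$; if both reductions are $\C^\infty$, it is strongly semismooth there.} The hypotheses concern one point on each side, and the two reducing cones are arbitrary. Neither hypothesis can be dropped. Example~\ref{ex:counter} gives a norm on $\R^3$ whose conjugate is $\C^\infty$-cone reducible everywhere and whose proximal map is not semismooth. For indicators of convex bodies with smooth support function, strong semismoothness holds exactly where the body is $\C^\infty$-cone reducible (Proposition~\ref{prop:sharp}).

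\medskip\noindent
II) The main tool is Theorem~\ref{thm:face}. If $r^*$ is cone reducible at $\vb$, then $\gph\partial r$ near $(\x,\vb)$ is diffeomorphic to $\gph N_F$ near $(\x,0)$, and the derivative of the diffeomorphism is an explicit shear. This expresses the entire generalized Hessian through $F$ and one symmetric matrix. The kernel formula of \cite{SHN 26} is a special case.

\medskip\noindent
III) Assuming only reducibility of $r^*$ and \eqref{eq:CQ}, Theorem~\ref{thm:jac} shows that
\begin{itemize}
\item[i)] the Bouligand Jacobian of $S$ is an explicit image of the Bouligand Jacobian of the projection $\Pi_F$ at $\x$, with equality even when only $b$ varies;
\item[ii)] $S$ is semismooth if and only if $\Pi_F$ is semismooth at $\x$.
\end{itemize}
We evaluate the formula for polyhedral regularizers, piecewise linear-quadratic (PLQ) penalties, the group LASSO and the nuclear norm. We also show that composing a PLQ penalty with a linear map can destroy reducibility of the conjugate, which settles another question in \cite[Section 6]{SHN 26}.

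\subsection{Recent related work}
Beyond piecewise smooth maps, semismoothness has mainly been obtained in two ways. Eigenvalue perturbation theory gives strong semismoothness of the projection onto the semidefinite cone \cite{SuS 02} and of many spectral operators \cite{DSST 20}, together with their generalized Jacobians \cite{PSS 03, MaS 06, DSST 20}. Tame geometry gives semismoothness of all locally Lipschitz definable maps \cite{BDL 09}, but not strong semismoothness. For the standard spectral examples the conclusion of Theorem~\ref{thm:main} is therefore known. What is new is that it follows from reducibility and duality alone.

Projections onto cone reducible sets are directionally differentiable \cite{Sha 16}, unlike projections onto general convex sets \cite{Sha 94}. Transporting normal cones through a reduction is the method of \cite{BS 00, Sha 03}, and Theorem~\ref{thm:face} applies it to the epigraph of the conjugate. Under a relative interior condition on the subgradient, the graph of the subdifferential is a smooth manifold for partly smooth and for decomposable functions \cite{LLT 22, HaS 23}. Our concern is the case in which that condition fails. The geometry of the subdifferential at the reference point also plays a part in the second-order theory of \cite{OuM 23}. The limits of tangent spaces that we use come from Gfrerer and Outrata \cite{GfO 22}.

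For the map \eqref{eq:S}, directional derivatives and Lipschitz bounds are given in \cite{BBH 23, SHN 26}, and derivatives away from a transition set in \cite{VDF 17}. Conservative Jacobians, whose convex hulls contain the Clarke Jacobian, are constructed in \cite{BLPS 21, BPS 24}. Isolated calmness and set-valued Lipschitz properties are studied in \cite{NPVV 26, YYZ 26}.

\subsection{Organization}
Section~\ref{sec:prelim} collects background. Section~\ref{sec:face} reduces the subdifferential to a face. Section~\ref{sec:main} proves the main theorem and discusses its sharpness. Section~\ref{sec:LS} treats the solution map, and Section~\ref{sec:final} lists open questions.

\medskip\noindent
{\em Notation:} $T_\Omega$ is the tangent cone and $N_\Omega$ the regular normal cone of a set $\Omega$. For convex $\Omega$, we write $\Pi_\Omega$ for the projection, $\ri\Omega$ for the relative interior and $\para\Omega$ for the parallel subspace. The polar of a cone $C$ is $C^\circ$. For a locally Lipschitz map $f$, the Bouligand Jacobian $\partial_Bf(p)$ is the set of limits of Jacobians at points tending to $p$, and the Clarke Jacobian $\partial_Cf(p)$ is its convex hull. The generalized Hessian is the limiting coderivative $\partial^2r:=D^*\partial r$. Other notation follows \cite{RoW 98}.

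\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from variational analysis}

\subsubsection{Cone reducibility}
Let $k\in\{2,3,\dots,\infty\}$.

\begin{definition}
A closed convex set $\Omega$ is \emph{$\C^k$-cone reducible} at $\bar p\in\Omega$ if $\Omega=h^{-1}(K)$ near $\bar p$, where $K$ is a closed convex cone and $h$ is a $\C^k$ map with $h(\bar p)=0$ and $Dh(\bar p)$ surjective. A closed, proper, convex function $f$ is $\C^k$-cone reducible at $u$ if $\epi f$ is so at $(u,f(u))$.
\end{definition}

One can always make $K$ pointed by factoring out its lineality space. If $R$ is a right inverse of $Dh(\bar p)$, the map $p\mapsto p-\bar p+R\bigl(h(p)-Dh(\bar p)(p-\bar p)\bigr)$ has a local $\C^k$ inverse $\varphi$, and
\begin{equation}\label{eq:phi}
\varphi(0)=\bar p,\quad D\varphi(0)=I,\quad h\circ\varphi=Dh(\bar p),\quad \varphi(T_\Omega(\bar p))=\Omega\ \text{ locally}.
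\end{equation}

The \emph{lift} of a $\C^k$ diffeomorphism $\chi$ is the $\C^{k-1}$ diffeomorphism $(q,\nu)\mapsto(\chi(q),D\chi(q)^{-T}\nu)$. It maps $\gph N_\Omega$ onto $\gph N_{\chi(\Omega)}$, and its derivative preserves the form
\[
\omega\bigl((x,v),(x',v')\bigr):=\ip{x}{v'}-\ip{v}{x'}.
\]
At a point $(q,0)$, this derivative is block diagonal with blocks $D\chi(q)$ and $D\chi(q)^{-T}$.

\subsubsection{Semismooth maps and sets}
A locally Lipschitz map $f$ is \emph{semismooth} at $\bar p$ if it is directionally differentiable there and
\begin{equation}\label{eq:ss}
\max_{J\in\partial_Cf(p)}\|f(p)-f(\bar p)-J(p-\bar p)\|=o(\|p-\bar p\|).
\end{equation}
It is \emph{strongly semismooth} if, moreover, the left side is $O(\|p-\bar p\|^2)$. We need a version that is invariant under changes of coordinates.

\begin{definition}
A point $z$ of a locally closed set $\Lambda$ is \emph{smooth} if $T_\Lambda(z)$ is a linear subspace. We write $\Lim\Lambda(\bar z)$ for the set of limits of $T_\Lambda(z_j)$ along smooth points $z_j\to\bar z$. The set $\Lambda$ is \emph{semismooth} at $\bar z$ if $(\Lambda-\bar z)/t$ converges to $T_\Lambda(\bar z)$ as $t\downarrow0$ and
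\[
d\bigl(z-\bar z,T_\Lambda(z)\bigr)=o(\|z-\bar z\|)\quad\text{for smooth } z\to\bar z.
\]
It is \emph{strongly semismooth} if, moreover, this distance is $O(\|z-\bar z\|^2)$.
\end{definition}

\begin{lemma}\label{lem:sets}\leavevmode
\begin{itemize}
\item[(a)] Smooth points, the sets $\Lim\Lambda$ and semismoothness correspond under $\C^1$ embeddings and under passage from $\Lambda$ to $\Lambda\times\R^d$. The same holds for strong semismoothness if the embedding is $\C^2$.
\item[(b)] Let $f$ be locally Lipschitz. The smooth points of $\gph f$ lie over the points of differentiability of $f$, and $\Lim(\gph f)$ consists of the graphs of the elements of $\partial_Bf$. The map $f$ is (strongly) semismooth if and only if its graph is.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For an embedding $\iota$ we have $T_{\iota(\Lambda)}(\iota(z))=D\iota(z)T_\Lambda(z)$, and $\iota(z)-\iota(\bar z)-D\iota(z)(z-\bar z)$ is $o(\|z-\bar z\|)$, or $O(\|z-\bar z\|^2)$ if $\iota$ is $\C^2$. The statement on products is immediate.

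(b) The tangent cone to $\gph f$ projects onto the domain space and contains no nonzero vertical vector. If it is a subspace, it is the graph of a linear map, and that map is then the derivative. At such a point, the distance from $(p-\bar p,f(p)-f(\bar p))$ to $\gph Df(p)$ is comparable to $\|f(p)-f(\bar p)-Df(p)(p-\bar p)\|$, because $Df$ is bounded. Taking limits and convex combinations extends estimates of this quantity to $\partial_Cf$. Finally, convergence of the rescaled graphs is directional differentiability.
\end{proof}

\subsubsection{Graphs of subdifferentials}
The set $\gph\partial r$ is the image of $\gph\prox_r$ under the linear isomorphism $(p,x)\mapsto(x,p-x)$. Jacobians of $\prox_r$ are symmetric with eigenvalues in $[0,1]$, since $\prox_r$ is the nonexpansive gradient of a convex function. Hence every element of $\Lim(\gph\partial r)(x,v)$ has the form
\begin{equation}\label{eq:LP}
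L_P:=\set{(P\zeta,(I-P)\zeta)}{\zeta\in\R^n},\qquad P=P^T,\quad 0\preceq P\preceq I,
\end{equation}
and $P$ ranges over $\partial_B\prox_r(x+v)$.

\begin{lemma}\label{lem:split}
Let $L=L_P$ be as in \eqref{eq:LP}.
\begin{itemize}
\item[(a)] The form $\omega$ vanishes on $L$. For any $n$-dimensional subspace $L\subseteq\R^{2n}$ with this property, $d(z,L)=\max\set{\omega(z,\dot z)}{\dot z\in L,\ \|\dot z\|\le1}$.
\item[(b)] If $(x,v)\in L$, then $\ip{x}{v}\ge0$. In case of equality, $(x,0)\in L$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from the symmetry of $P(I-P)$. By counting dimensions, $L^\perp=\set{(v,-x)}{(x,v)\in L}$, which gives the second.

(b) We have $\ip{x}{v}=\ip{\zeta}{P(I-P)\zeta}$ with $P(I-P)\succeq0$. In case of equality, $(I-P)x=P(I-P)\zeta=0$, so $(x,0)=(Px,(I-P)x)$.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $F\neq\emptyset$ be closed and convex, $V:=\para F$ and $\N:=\gph N_F$.
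\begin{itemize}
\item[(a)] For $s>0$ and $y\in V^\perp$, the maps $(c,u)\mapsto(c,su+y)$ and $(c,u)\mapsto(c,s\Pi_Vu+\Pi_{V^\perp}u)$ preserve $\N$ and its smooth points.
\item[(b)] For $(c,y)\in F\times V^\perp$, the sets $(\N-(c,y))/t$ converge to $\gph N_{T_F(c)}$ as $t\downarrow0$.
\item[(c)] All points of $\ri F\times V^\perp$ are smooth. A connected set of smooth points of $\N$ that meets $\ri F\times V^\perp$ is contained in it.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $N_F(c)$ is a cone invariant under translation by $V^\perp$. The set in (b) is $\gph N_{(F-c)/t}$, and $(F-c)/t\to T_F(c)$, so Attouch's theorem \cite[Theorem 12.35]{RoW 98} applies. By (b), a point $(c,y)\in F\times V^\perp$ is smooth exactly when $T_F(c)$ is a subspace, that is, when $c\in\ri F$. Thus $\ri F\times V^\perp$ is closed in the set of smooth points. It is also open in $\N$, and (c) follows.
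\end{proof}

\subsection{Tools from smooth analysis}
We use the following known results.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{itemize}
\item[(a)] {\rm(Robinson \cite{Rob 76})} Let $\Omega\ni0$ be closed and convex, and let $f$ be a $\C^1$ map into $\R^d$ with $f(0)=0$ and $Df(0)T_\Omega(0)=\R^d$. Then $f$ maps every neighborhood of $0$ in $\Omega$ onto a neighborhood of $0$ in $\R^d$.
\item[(b)] {\rm(Flow invariance \cite{Bre 70})} If a locally Lipschitz vector field $Y$ satisfies $Y(c)\in T_F(c)$ on a closed convex set $F$, then its trajectories starting in $F$ remain in $F$ as long as they are defined.
\item[(c)] {\rm(Euler-like fields \cite[Section 2]{BLM 19})} Suppose a $\C^\infty$ vector field $Y$ vanishes on a $\C^\infty$ submanifold $E\subseteq\R^d$, and $DY(e)$ induces the identity on $\R^d/T_E(e)$ for all $e\in E$. Then near each point of $E$ there are $\C^\infty$ coordinates $(\theta,\xi)$ in which $E=\{\xi=0\}$ and $Y(\theta,\xi)=(0,\xi)$.
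\item[(d)] {\rm(Rebjock and Boumal \cite{ReB 25})} If a $\C^2$ function $f\ge0$ satisfies $f\le\kappa\|\nabla f\|^2$ near one of its zeros, then $f^{-1}(0)$ is locally a $\C^1$ submanifold whose tangent space is $\ker\nabla^2f$.
\end{itemize}
\end{proposition}

\section{Reduction of the subdifferential to a face}\label{sec:face}

Let $\vb\in\partial r(\x)$, and suppose that $h$ reduces $\epi r^*$ at $\bar p:=(\vb,r^*(\vb))$. Since $(\x,-1)\in N_{\epi r^*}(\bar p)$, there is a unique $\mu$ with $Dh(\bar p)^T\mu=(\x,-1)$. Define the symmetric matrix
\begin{equation}\label{eq:H}
H:=\nabla^2_u\ip{\mu}{h\bigl(\vb+u,\;r^*(\vb)+\ip{\x}{u}\bigr)}\Big|_{u=0}.
\end{equation}
A common case is that $r^*=g+\delta_K\circ\Phi$ near $\vb$, with $g$ smooth, $K$ a closed convex cone and $\Phi$ a submersion vanishing at $\vb$. With $h(v,t)=(\Phi(v),g(v)-t)$, the definition reads
\begin{equation}\label{eq:HLag}
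H=\nabla^2\bigl(g+\ip{\nu}{\Phi}\bigr)(\vb),\quad\text{where }\ \x=\nabla g(\vb)+D\Phi(\vb)^T\nu.
\end{equation}

Replacing $r$ by $r(\x+\cdot)-\ip{\vb}{\cdot}-r(\x)$ translates $\gph\partial r$ and changes both epigraphs by affine isomorphisms. In proofs we may therefore assume
\begin{equation}\label{eq:center}
\x=\vb=0,\qquad r\ge r(0)=0,\qquad r^*\ge r^*(0)=0.
\end{equation}

\begin{theorem}[Reduction to a face]\label{thm:face}
Let $r^*$ be $\C^k$-cone reducible at $\vb$, and let $\x\in F:=\partial r^*(\vb)$. There is a $\C^{k-1}$ diffeomorphism $\Theta$ from a neighborhood of $(\x,0)$ onto a neighborhood of $(\x,\vb)=\Theta(\x,0)$ that carries $\gph N_F$ onto $\gph\partial r$ and satisfies
\begin{equation}\label{eq:shear}
D\Theta(\x,0)(c,u)=(c+Hu,\;u).
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:center}. The tangent cone to $\epi r^*$ at the origin is $\epi\sigma_F$. Let $\varphi$ be as in \eqref{eq:phi}. For $(c,u)$ near $0$, put $p:=(u,\ip{c}{u})$ and define $\Theta(c,u):=(x,v)$ by
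\begin{equation}\label{eq:Theta}
(v,t)=\varphi(p),\qquad D\varphi(p)^{-T}(c,-1)=\tau\,(x,-1).
\end{equation}
The scalar $\tau$ is close to $1$, so $\Theta$ is well defined and of class $\C^{k-1}$.

At the origin, differentiation gives $\dot p=(\dot u,0)$ and $\dot v=\dot u$. The first $n$ components of $\tau D\varphi(p)^T(x,-1)=(c,-1)$ give $\dot x-\nabla^2_{uu}\varphi_{n+1}(0)\dot u=\dot c$. The function $\ip{\mu}{h\circ\varphi}$ is linear and $Dh(0)^T\mu=(0,-1)$, so $\nabla^2\varphi_{n+1}(0)=\nabla^2\ip{\mu}{h}(0)$. This proves \eqref{eq:shear}, and $\Theta$ is a local diffeomorphism.

If $u\in N_F(c)$, then $\sigma_F(u)=\ip{c}{u}$ and $(c,-1)$ is normal to $\epi\sigma_F$ at $p$. Hence $(x,-1)$ is normal to $\epi r^*$ at $(v,t)$, which means $x\in\partial r^*(v)$.

Conversely, let $(x,v)\in\gph\partial r$ be near $0$. Since $0\le r^*(v)\le\ip{x}{v}$, the point $p:=\varphi^{-1}(v,r^*(v))$ is near $0$. The vector $D\varphi(p)^T(x,-1)$ is normal to $\epi\sigma_F$ at $p$, and it is a positive multiple of some $(c,-1)$ with $c$ near $0$. Thus $p=(u,\ip{c}{u})$ with $u\in N_F(c)$, and $(x,v)=\Theta(c,u)$.
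\end{proof}

\begin{corollary}\label{cor:face}
In the setting of Theorem~\ref{thm:face}, let $C:=T_F(\x)$.
\begin{itemize}
\item[(a)] $z\in\partial^2r(\x|\vb)(w)$ if and only if $z\in\partial^2\delta_F(\x|0)(w-Hz)$. In particular, $\ker\partial^2r(\x|\vb)=\para F$.
\item[(b)] $\prox_r$ is semismooth at $\x+\vb$ if and only if $\Pi_F$ is semismooth at $\x$. If $k\ge3$, the same holds for strong semismoothness.
\item[(c)] If $F$ is $\C^k$-cone reducible at $\x$, then $\gph\partial r$ is locally $\C^{k-1}$ diffeomorphic to the cone $\gph N_C$, and $\partial_B\Pi_F(\x)=\partial_B\Pi_C(0)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Limiting normals are transported by the transpose of \eqref{eq:shear}, which sends $(z,-w)$ to $(z,Hz-w)$. Let $V:=\para F$. Since $\gph N_F$ is invariant under translation by $\{0\}\times V^\perp$, a limiting normal $(0,-w)$ has $w\in V$. Conversely, all such vectors are normal at the points of $\ri F\times\{0\}$, which accumulate at $(\x,0)$.

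(b) Apply Lemma~\ref{lem:sets}.

(c) The lift of the map \eqref{eq:phi} for $\Omega=F$ carries $\gph N_C$ onto $\gph N_F$, and its derivative at the origin is the identity.
\end{proof}

Part (c) is a nonpolyhedral form of the reduction lemma \cite[Lemma 2E.4]{DoR 14}. Its hypothesis on $F$ is not assumed in the next section.

\section{Semismoothness and the role of two-sided reducibility}\label{sec:main}

\begin{theorem}[Two-sided reducibility implies semismoothness]\label{thm:main}
Let $r$ be closed, proper and convex, and let $\vb\in\partial r(\x)$. Suppose that $r$ is $\C^k$-cone reducible at $\x$ and that $r^*$ is $\C^k$-cone reducible at $\vb$.
\begin{itemize}
\item[(a)] If $k=2$, then $\prox_r$ is semismooth at $\x+\vb$.
\item[(b)] If $k=\infty$, then $\prox_r$ is strongly semismooth at $\x+\vb$.
\end{itemize}
\end{theorem}

For instance, the projection onto a self-dual cone that is $\C^\infty$-cone reducible at every point is strongly semismooth. The semidefinite cone is reduced by a Schur complement, so this recovers the theorem of Sun and Sun \cite{SuS 02}.

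The idea of the proof is that each reduction provides a scaling of $\gph\partial r$, one in the direction of $v$ and one in the direction of $x$. Semismoothness asks that the radial direction be nearly tangent. The two scalings need not add up to the radial one, and monotonicity is used to make up the difference.

Until the proof is complete, we assume \eqref{eq:center} and put
\begin{gather*}
F:=\partial r^*(0),\quad V:=\lin F,\quad C:=T_F(0),\quad \N:=\set{(c,u)}{u\in N_F(c)},\\
G:=\partial r(0),\quad W:=\lin G,\quad D:=T_G(0),\quad \N':=\set{(w,g)}{w\in N_G(g)},
\end{gather*}
as well as $\Lambda:=\gph\partial r$ and $X:=V\cap W^\perp$. Theorem~\ref{thm:face}, applied to $r$ and to $r^*$, gives local diffeomorphisms $\Theta$ and $\Theta'$ that carry $\N$ and $\N'$ onto $\Lambda$. Their derivatives at the origin are
\[
(c,u)\mapsto(c+Hu,u)\qquad\text{and}\qquad(w,g)\mapsto(w,g+H'w),
\]
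with $H$ and $H'$ symmetric. By Lemma~\ref{lem:normal}(b), the sets $\Lambda/t$ converge to the cone $\Lambda_0:=T_\Lambda(0)$, which is monotone and has two descriptions:
\begin{equation}\label{eq:two}
(x,v)\in\Lambda_0\iff v\in N_C(x-Hv)\iff x\in N_D(v-H'x).
\end{equation}
Recall that $v\in N_C(c)$ means $c\in C$, $v\in C^\circ$ and $\ip{c}{v}=0$.

\subsection{Semismoothness}

\begin{lemma}\label{lem:alg}\leavevmode
\begin{itemize}
\item[(a)] $-H'C\subseteq D$, and $\ip{c}{H'c}=0$ for all $c\in V$.
\item[(b)] $HC^\circ\subseteq W^\perp$.
\item[(c)] $X\subseteq C$.
\item[(d)] Every $L\in\Lim\N(0)$ contains $X\times\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $c\in C$, the first description in \eqref{eq:two} gives $(c,0)\in\Lambda_0$, and the second gives $c\in N_D(-H'c)$. Hence $-H'c\in D$ and $\ip{c}{H'c}=0$. The last identity extends to $V$, in which $C$ has interior points.

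(b) For $v\in C^\circ$ we have $(Hv,v)\in\Lambda_0$. By monotonicity, the form $\ip{v}{Hv}$ is nonnegative on $C^\circ-C^\circ=\lin C^\circ$. The argument in (a), with the two sides exchanged, shows that each $g\in D$ satisfies $g\in C^\circ$ and $\ip{g}{Hg}=0$. By the Cauchy--Schwarz inequality, $\ip{g}{Hv}=0$ for all $v\in C^\circ$. Since $D$ spans $W$, the claim follows.

(c) Let $x\in X$ and $v:=H'x$. As $x\in W^\perp\subseteq N_D(0)$, we have $(x,v)\in\Lambda_0$. Hence $x-Hv\in C$, $v\in C^\circ$, and $\ip{v}{Hv}=\ip{v}{x}=0$ by (a). The Cauchy--Schwarz inequality gives $Hv\perp C^\circ$, so $Hv\in C$. Therefore $x=(x-Hv)+Hv\in C$.

(d) Every tangent space of $\N'$ contains $W^\perp\times\{0\}$. So each element of $\Lim\Lambda(0)$ contains $(x,H'x)$ for $x\in X$. By (a) and Lemma~\ref{lem:split}(b), it contains $(x,0)$. This vector is fixed by $D\Theta(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
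Let $z_j\to0$ be nonzero smooth points of $\Lambda$ and $t_j:=\|z_j\|$. Suppose that $z_j/t_j\to(x,v)$ and $T_\Lambda(z_j)\to L$. By compactness and Lemma~\ref{lem:sets}, it suffices to show that $(x,v)\in L$. Since $(x,v)\in\Lambda_0$, we have $c:=x-Hv\in C$ and $v\in C^\circ$.

Write $z_j=\Theta(c_j,u_j)$. Then $u_j/t_j\to v$, and $(0,u_j/t_j)$ is tangent to $\N$ at $(c_j,u_j)$ by Lemma~\ref{lem:normal}(a). Applying $D\Theta(c_j,u_j)$ and passing to the limit, we get $(Hv,v)\in L$.

Next write $z_j=\Theta'(w_j,g_j)$, so that $w_j/t_j\to x$. By Lemma~\ref{lem:alg}(b), $Hv\in W^\perp$. Hence $(w_j/t_j-Hv,0)$ is tangent to $\N'$ at $(w_j,g_j)$, and in the limit $(c,H'c)\in L$. Lemmas~\ref{lem:alg}(a) and \ref{lem:split}(b) give $(c,0)\in L$. Thus $(x,v)=(c,0)+(Hv,v)\in L$.
\end{proof}

\subsection{Strong semismoothness}
Now let $k=\infty$. We first show that the face is, in suitable coordinates, a family of cones along a smooth edge. The cones are allowed to vary with the point of the edge.

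\begin{proposition}\label{prop:edge}
There are $\C^\infty$ coordinates $(\theta,\xi)$ on $V$, centered at $0$, such that the manifold $\{\xi=0\}$ has tangent space $X$ at $0$, and
\begin{equation}\label{eq:family}
(\theta,\xi)\in F\iff(\theta,s\xi)\in F
\end{equation}
whenever $s>0$ and both points lie in a fixed ball around $0$.
\end{proposition}

\begin{proof}
All assertions are local at the origin. The diffeomorphism $\Xi:=\Theta^{-1}\circ\Theta'$ carries $\N'$ onto $\N$, and
\begin{equation}\label{eq:Xi}
D\Xi(0)(c,-H'c)=(c,0)\qquad(c\in\R^n).
\end{equation}
Let $Z$ be the image under $\Xi$ of the vector field $(w,g)\mapsto(\Pi_Ww,0)$. By Lemma~\ref{lem:normal}(a), applied to $\N'$, the flow of $Z$ preserves $\N$ and its smooth points. At each zero of $Z$, the derivative $DZ$ is similar to a projection, hence idempotent. The zeros of $Z$ in $\N$ form the set $\Sigma:=\Xi(W^\perp\times G)$. Define
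\[
Y(c):=\Pi_VZ_1(c,0)\quad(c\in V),\qquad E:=\set{c\in F}{(c,0)\in\Sigma},
\]
where $Z_1$ is the first component of $Z$. We show that $Y$ is Euler-like along $E$ and that its flow preserves $F$.

\smallskip\noindent
\emph{Step 1: the flow of $Y$ preserves $F$.}
A trajectory of $Z$ through $\ri F\times V^\perp$ consists of smooth points. By Lemma~\ref{lem:normal}(c) it stays in that set. By continuity, the flow of $Z$ preserves $F\times V^\perp$ in both time directions. Thus $\pm Y(c)\in T_F(c)$ for $c\in F$, and Proposition~\ref{prop:tools}(b) applies. Moreover, $Z$ takes values in $V\times V^\perp$ on the relatively open subset $\ri F\times V^\perp$ of that subspace. By differentiation and continuity,
\begin{equation}\label{eq:invariant}
DZ(c,0)(V\times V^\perp)\subseteq V\times V^\perp\qquad(c\in F).
\end{equation}

\smallskip\noindent
\emph{Step 2: if $(c,u)\in\Sigma$, then $(c,y)\in\Sigma$ for all small $y\in V^\perp$.}
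By continuity we may assume $(c,u)\in\Xi(W^\perp\times\ri G)$. This point is smooth. By Lemma~\ref{lem:normal}(a), so are the points $(c,su+(1-s)y)$ for $0<s\le1$. Lemma~\ref{lem:normal}(c), applied to $\N'$, shows that they all lie in $\Sigma$. Now let $s\downarrow0$.

\smallskip\noindent
\emph{Step 3: $E$ is a $\C^\infty$ manifold with $T_E(0)=X$.}
Let $w(c)$ be the first component of $\Xi^{-1}(c,0)$. By \eqref{eq:Xi}, $Dw(0)c=c$. Put $X':=V\cap X^\perp$. The linear map $\Pi_{X'}\Pi_W$ vanishes on $X$ and is positive definite on $X'$. By the implicit function theorem,
\[
\widehat E:=\set{c\in V}{\Pi_{X'}\Pi_Ww(c)=0}
\]
is a $\C^\infty$ graph over $X$ with tangent space $X$ at $0$. It contains $E$.

Consider the map $\Pi_X\Xi_1$ on the convex set $W^\perp\times G$, where $\Xi_1$ is the first component of $\Xi$. For $x\in X$, Lemma~\ref{lem:alg}(a) and (c) give $(x,-H'x)\in W^\perp\times D$. By \eqref{eq:Xi}, the derivative of $\Pi_X\Xi_1$ therefore maps the tangent cone $W^\perp\times D$ onto $X$. By Step 2, $\Xi_1$ maps $W^\perp\times G$ into $E$. Proposition~\ref{prop:tools}(a) now shows that $\Pi_X$ maps every neighborhood of $0$ in $E$ onto a neighborhood of $0$ in $X$. Hence $E=\widehat E$ near $0$.

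\smallskip\noindent
\emph{Step 4: $Y$ is Euler-like along $E$.}
By Step 2, $Z$ vanishes on $E\times V^\perp$. Let $e\in E$. The idempotent $DZ(e,0)$ annihilates $\{0\}\times V^\perp$ and satisfies \eqref{eq:invariant}. The map it induces on the quotient $(V\times V^\perp)/(\{0\}\times V^\perp)=V$ is $DY(e)$. So $DY(e)$ is idempotent. By comparing traces, its rank equals the rank of $DZ(e,0)$ on $V\times V^\perp$.

At $e=0$, \eqref{eq:Xi} shows that $DZ(0)(c,0)=0$ if and only if $\Pi_Wc=0$. Hence the rank is $\dim V-\dim X$. The rank of a continuous family of idempotents is locally constant, and $\ker DY(e)\supseteq T_E(e)$. Thus $\ker DY(e)=T_E(e)$, and the idempotent $DY(e)$ induces the identity on $V/T_E(e)$.

\smallskip
Proposition~\ref{prop:tools}(c) gives coordinates in which the flow of $Y$ is $(\theta,\xi)\mapsto(\theta,\exp(t)\xi)$. Step 1 then yields \eqref{eq:family}.
\end{proof}

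\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The set $\N$ is the product of $V^\perp$ and the graph of the normal cone map of $F$ within $V$. Transport the latter by the lift of the coordinate map in Proposition~\ref{prop:edge}. We obtain a set $\Gamma$ of points $z=(\theta,\xi,\pi,\eta)$, where $(\pi,\eta)$ is a regular normal at $(\theta,\xi)$ to the transformed face. By Lemma~\ref{lem:sets}, it suffices to prove
\begin{equation}\label{eq:goal}
d(z,T_\Gamma(z))=O(\|z\|^2)\quad\text{for smooth }z\in\Gamma.
\end{equation}

By Lemma~\ref{lem:alg}(c), $C^\circ\perp X$, so the $\pi$-component vanishes on $T_\Gamma(0)$. By Lemmas~\ref{lem:alg}(d) and \ref{lem:split}(a), it also vanishes on every element of $\Lim\Gamma(0)$. By compactness there is a $\delta>0$, smaller than the radius of the ball in \eqref{eq:family}, such that for all $z\in\Gamma$ with $\|z\|\le\delta$,
\begin{equation}\label{eq:crude}
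\|\pi\|\le\|(\theta,\xi,\eta)\|,\qquad
\|\dot\pi\|\le\|(\dot\theta,\dot\xi,\dot\eta)\|\ \text{ if $z$ is smooth and }\dot z\in T_\Gamma(z).
\end{equation}

We sharpen these bounds by scaling. The map $(\theta,\xi)\mapsto(\theta,s\xi)$ sends a normal $(\pi,\eta)$ to $(\pi,\eta/s)$, and normals may be multiplied by $s^2$. Hence the linear map
\[
\kappa_s(\theta,\xi,\pi,\eta):=(\theta,s\xi,s^2\pi,s\eta)
\]
carries a neighborhood of $z$ in $\Gamma$ onto a neighborhood of $\kappa_sz$ in $\Gamma$, provided that $(\theta,\xi)$ and $(\theta,s\xi)$ have norm at most $\delta$.

Let $z$ be smooth with $0<\varepsilon:=\|z\|\le\delta/2$, and put $\bar s:=\delta/(2\varepsilon)$. For $1\le s\le\bar s$ we have $\|(\theta,s\xi,s\eta)\|\le\delta/2$. By \eqref{eq:crude}, the inequality $\|\kappa_sz\|\le\delta$ then implies $\|\kappa_sz\|\le\delta/\sqrt2$. By continuity in $s$, it follows that $\|\kappa_{\bar s}z\|\le\delta$. Apply \eqref{eq:crude} to the smooth point $\kappa_{\bar s}z$ and its tangent vectors $\kappa_{\bar s}\dot z$. This gives $\bar s^2\|\pi\|\le\bar s\varepsilon$ and $\bar s^2\|\dot\pi\|\le\bar s\|\dot z\|$, that is,
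\[
\|\pi\|\le\frac{2\varepsilon^2}{\delta},\qquad \|\dot\pi\|\le\frac{2\varepsilon}{\delta}\|\dot z\|\quad(\dot z\in T_\Gamma(z)).
\]

The derivative of $\kappa_sz$ at $s=1$ is the tangent vector $(0,\xi,2\pi,\eta)$. It differs from $z$ by $(\theta,0,-\pi,0)$. Since lifts preserve $\omega$, this form vanishes on $T_\Gamma(z)$. Therefore
\[
|\omega(z,\dot z)|=\bigl|\langle\theta,\dot\pi\rangle+\langle\pi,\dot\theta\rangle\bigr|\le\frac{4\varepsilon^2}{\delta}\|\dot z\|\qquad(\dot z\in T_\Gamma(z)).
\]
Lemma~\ref{lem:split}(a) gives \eqref{eq:goal}.
\end{proof}

\subsection{One side is not enough}
If $B$ is a convex body whose support function is $\C^\infty$ away from the origin, then $\delta_B^*=\sigma_B$ is $\C^\infty$-cone reducible everywhere, since its epigraph is a cone with smooth boundary away from the vertex. Such bodies show that both hypotheses of Theorem~\ref{thm:main} are needed. The roles of $r$ and $r^*$ can be exchanged, because $\prox_r+\prox_{r^*}=I$.

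\begin{example}\label{ex:counter}
Let $e(\vartheta):=(\cos\vartheta,\sin\vartheta)$ and
\[
\rho(\vartheta):=\exp(-1/\sin^2\vartheta)\,\sin^2(1/\sin\vartheta),
\]
with $\rho:=0$ where $\sin\vartheta=0$. This function is $\C^\infty$, nonnegative and $\pi$-periodic. The curve $\gamma$ with $\gamma'=\rho\,e'$ and $\gamma(\pi)=-\gamma(0)$ bounds a symmetric convex body $B\subseteq\R^2$. Its support function satisfies $\sigma_B(e(\vartheta))=\ip{\gamma(\vartheta)}{e(\vartheta)}$, so it is $\C^\infty$ away from $0$.

For $t>0$ we have $\Pi_B(\gamma(\vartheta)+te(\vartheta))=\gamma(\vartheta)$, and the Jacobian of $\Pi_B$ at this point is $\frac{\rho}{\rho+t}\,e'e'^T$. Choose zeros $\vartheta_j\downarrow0$ of $\rho$. Put $t_j:=\|\gamma(\vartheta_j)-\gamma(0)\|>0$ and $p_j:=\gamma(\vartheta_j)+t_je(\vartheta_j)$. Then $D\Pi_B(p_j)=0$, whereas
\[
\|\Pi_B(p_j)-\Pi_B(\gamma(0))\|=t_j\ge\tfrac12\|p_j-\gamma(0)\|.
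\]
Thus $\Pi_B$ is not semismooth at $\gamma(0)$.

Now let $r$ be the norm on $\R^3$ with unit ball $B\times[-1,1]$. Its conjugate is the indicator of $\set{(v,t)}{\sigma_B(v)+|t|\le1}$. This set coincides with a translated cone near each of its two apexes. Near any other boundary point, it is given by one or two $\C^\infty$ inequalities with independent gradients. So $r^*$ is $\C^\infty$-cone reducible everywhere.

For $\vb=(0,1)$, the face $F$ is the cone over $B\times\{1\}$. Near $\x=(\gamma(0),1)$, it is the image of $B\times\R$ under the diffeomorphism $(x,\tau)\mapsto(\tau x,\tau)$. Lemma~\ref{lem:sets}, applied to the lift of this map, shows that $\Pi_F$ is not semismooth at $\x$. By Corollary~\ref{cor:face}(b), $\prox_r=S(I,\cdot,1)$ is not semismooth at $\x+\vb$, although \eqref{eq:CQ} holds. Hence the semismoothness* assumption in \cite[Theorem 5.1]{SHN 26} cannot simply be deleted.
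\hfill$\diamond$
\end{example}

\begin{proposition}\label{prop:sharp}
Let $B\subseteq\R^n$ be compact and convex with nonempty interior, and let $\sigma_B$ be $\C^\infty$ away from $0$. At a boundary point $\x$, the projection $\Pi_B$ is strongly semismooth if and only if $B$ is $\C^\infty$-cone reducible.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(b) with $r=\delta_B$ and $\vb=0$.

For necessity, put $f(e):=\sigma_B(e)-\ip{\x}{e}\ge0$, so that $f^{-1}(0)=N_B(\x)$. For a unit vector $e$ and $t>0$, let $p:=\nabla\sigma_B(e)+te$. Then $\Pi_B(p)=\nabla\sigma_B(e)$. Every $J\in\partial_B\Pi_B(p)$ is symmetric and satisfies $Je=0$, since $\Pi_B$ is constant along normal rays. Hence
\[
\ip{e}{\Pi_B(p)-\x-J(p-\x)}=f(e).
\]
Strong semismoothness and $t\downarrow0$ give $f(e)\le\kappa\|\nabla f(e)\|^2$ for unit vectors $e$ near $N_B(\x)$. By homogeneity, such an inequality holds near every nonzero point of $N_B(\x)$.

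By Proposition~\ref{prop:tools}(d), $N_B(\x)\setminus\{0\}$ is a submanifold without boundary. Since $N_B(\x)$ is a pointed closed convex cone, it must be a ray $\R_+\bar e$, and $\nabla^2\sigma_B(\bar e)$ has rank $n-1$. So $\nabla\sigma_B$ embeds a neighborhood of $\bar e$ in the unit sphere as a $\C^\infty$ hypersurface. Unit normals at boundary points near $\x$ are near $\bar e$, so this hypersurface is the boundary of $B$ near $\x$. Thus $B$ reduces to a half-line.
\end{proof}

\section{Clarke Jacobians and semismoothness of the solution map}\label{sec:LS}

Let $\bar p:=(\bar A,\bar b,\bar\lambda)$, $\x\in S(\bar p)$ and $\vb:=\bar A^T(\bar b-\bar A\x)/\bar\lambda$. Suppose that $r^*$ is $\C^k$-cone reducible at $\vb$ and that \eqref{eq:CQ} holds. By \cite{CHNS 24}, $S$ is single-valued and Lipschitz near $\bar p$. Let $F:=\partial r^*(\vb)$ and $V:=\para F$, and let $H$ be given by \eqref{eq:H}. For $P\in\partial_B\Pi_F(\x)$, put
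\[
R_P:=P+H(I-P),\qquad Q_P:=\bar A^T\bar AR_P+\bar\lambda(I-P).
\]

\begin{theorem}\label{thm:jac}
Under these assumptions, the following hold.
\begin{itemize}
\item[(a)] Each $Q_P$ is invertible, and $\partial_BS(\bar p)=\set{J_P}{P\in\partial_B\Pi_F(\x)}$, where
\[
J_P(\dot A,\dot b,\dot\lambda):=R_PQ_P^{-1}\Bigl(\bar A^T(\dot b-\dot A\x)+\dot A^T(\bar b-\bar A\x)-\dot\lambda\vb\Bigr).
\]
Consequently, $\partial_CS(\bar p)$ is the convex hull of the $J_P$, and the exact Lipschitz modulus of $S$ at $\bar p$ is $\max_P\|J_P\|$.
\item[(b)] $S$ is semismooth at $\bar p$ if and only if $\Pi_F$ is semismooth at $\x$. If $k\ge3$, the same holds for strong semismoothness.
\item[(c)] If $r$ is $\C^k$-cone reducible at $\x$, then $S$ is semismooth at $\bar p$, and strongly semismooth if $k=\infty$.
\end{itemize}
All statements remain true if $A$, $\lambda$ or both are held fixed, with the corresponding increments set to zero.
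\end{theorem}

\begin{proof}
By Theorem~\ref{thm:face}, the elements of $\Lim(\gph\partial r)(\x,\vb)$ are the subspaces
\begin{equation}\label{eq:planes}
\set{(R_P\zeta,(I-P)\zeta)}{\zeta\in\R^n},\qquad P\in\partial_B\Pi_F(\x).
\end{equation}
Suppose $Q_P\zeta=0$. Taking the inner product with $R_P\zeta$ and using Lemma~\ref{lem:split}(b), we get $\bar AR_P\zeta=0$. Hence $(I-P)\zeta=0$ and $\zeta=P\zeta=R_P\zeta$. The range of $P$ lies in $V$, so $\zeta\in V\cap\ker\bar A=\{0\}$. Thus $Q_P$ is invertible.

We have $x\in S(A,b,\lambda)$ if and only if $b=Ax+\lambda y$ for some $y$ with $A^Ty\in\partial r(x)$. Write $\Theta=(\Theta_1,\Theta_2)$ and $\bar y:=(\bar b-\bar A\x)/\bar\lambda$. Near $(\x,0,\bar y,\bar A,\bar\lambda)$, consider
\[
\mathcal Z:=\set{(c,u,y,A,\lambda)}{c\in\x+V,\ \Theta_2(c,u)=A^Ty}.
\]
By \eqref{eq:shear}, the equation can be solved for $u$. So $\mathcal Z$ is a $\C^{k-1}$ manifold, whose tangent space at the reference point is given by $\dot c\in V$ and $\dot u=\bar A^T\dot y+\dot A^T\bar y$. Define two maps on $\mathcal Z$:
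\[
\psi:=(c,\Pi_Vu)\in(\x+V)\times V,\qquad
\iota:=(A,\;Ax+\lambda y,\;\lambda,\;x)\ \text{ with }x=\Theta_1(c,u).
\]
Condition \eqref{eq:CQ} says that $\Pi_V\bar A^T$ maps onto $V$. Hence $\psi$ is a submersion, and this uses only variations of $c$ and $y$. The map $\iota$ is an embedding, because $y=(b-Ax)/\lambda$ and $(c,u)=\Theta^{-1}(x,A^Ty)$ provide a left inverse. With $\N_V:=\set{(c,u)}{u\in N_F(c)\cap V}$, we have locally
\[
\gph S=\iota\bigl(\psi^{-1}(\N_V)\bigr).
\]
A submersion is a projection in suitable coordinates, so $\gph S$ is locally a $\C^{k-1}$ embedded copy of $\N_V\times\R^d$ for some $d$. Also $\gph N_F$ is the product of $\N_V$ and $V^\perp$. Lemma~\ref{lem:sets} now gives (b).

The same lemma shows that the graphs of the elements of $\partial_BS(\bar p)$ are exactly the spaces $D\iota\bigl((D\psi)^{-1}L\bigr)$ with $L\in\Lim\N_V(\x,0)$. By \eqref{eq:planes}, these are the spaces of all $(\dot A,\dot b,\dot\lambda,\dot x)$ satisfying
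\[
\dot x=R_P\zeta,\qquad (I-P)\zeta=\bar A^T\dot y+\dot A^T\bar y,\qquad \dot b=\dot A\x+\bar A\dot x+\dot\lambda\bar y+\bar\lambda\dot y
\]
for some $\zeta$ and $\dot y$, with one space for each $P\in\partial_B\Pi_F(\x)$. Eliminating $\dot y$ gives $\dot x=J_P(\dot A,\dot b,\dot\lambda)$. The formula for the modulus follows from \cite[Theorem 9.62]{RoW 98}. This proves (a).

Part (c) follows from (b), Corollary~\ref{cor:face}(b) and Theorem~\ref{thm:main}. The argument is unchanged if $A$ or $\lambda$ is held fixed.
\end{proof}

\begin{corollary}[Newton's method]
Suppose in addition that $r$ is $\C^k$-cone reducible at $\x$. Let
\[
\Psi(z):=\bar A^T\bigl(\bar A\prox_r(z)-\bar b\bigr)+\bar\lambda\bigl(z-\prox_r(z)\bigr).
\]
From every starting point near $\x+\vb$, the iteration $z^+=z-M^{-1}\Psi(z)$ with arbitrary $M\in\partial_C\Psi(z)$ converges superlinearly to $\x+\vb$. If $k=\infty$, the convergence is quadratic.
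\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and \cite[Theorem 3.2]{QS 93}, it suffices to show that $\bar A^T\bar AJ+\bar\lambda(I-J)$ is invertible for each $J\in\partial_C\prox_r(\x+\vb)$. As in the preceding proof, a vector $\zeta$ in its kernel satisfies $J\zeta=\zeta$ and $\bar A\zeta=0$. The matrix $J$ is a convex combination of matrices $J_i\preceq I$ from the Bouligand Jacobian, so $J_i\zeta=\zeta$ for some $i$. Then $(\zeta,0)$ lies in one of the subspaces \eqref{eq:planes}. Hence $\zeta\in V$, and $\zeta=0$ by \eqref{eq:CQ}.
\end{proof}

\subsection{Explicit Jacobians}
If $F$ is polyhedral, the regions on which $\Pi_F$ is affine correspond to the faces of $F$. Therefore
\begin{equation}\label{eq:poly}
\partial_B\Pi_F(\x)=\set{\Pi_{\para F'}}{F'\text{ is a face of $F$ containing }\x}.
\end{equation}

\begin{example}[Polyhedral regularizers]
If $r$ is polyhedral, the reduction is affine and $H=0$. Let the columns of $U$ be an orthonormal basis of $\para F'$. For $P=UU^T$ we get
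\[
R_PQ_P^{-1}=U\bigl[(\bar AU)^T\bar AU\bigr]^{-1}U^T.
\]
Matrices of this form appear in the directional derivatives of \cite[Corollary 5.6]{SHN 26}. Theorem~\ref{thm:jac} says exactly which of them make up the Bouligand Jacobian. If $\dim F>0$, the exact Lipschitz modulus with respect to $b$ is $1/\sigma_{\min}(\bar AU)$ for $F'=F$. For the LASSO, the faces correspond to the index sets lying between $\set{i}{\x_i\ne0}$ and $\set{i}{|\vb_i|=1}$.
\hfill$\diamond$
\end{example}

\begin{example}[PLQ penalties and the group LASSO]
For the penalty $r=\theta_{\mathcal P,B}$ we have $r^*(v)=\frac12\ip{v}{Bv}+\delta_{\mathcal P}(v)$. Hence $H=B$ by \eqref{eq:HLag}, and \eqref{eq:poly} applies to $F=B\vb+N_{\mathcal P}(\vb)$.

For $r(x)=\sum_j\|x_j\|$ with disjoint groups, use the constraints $\frac12(\|v_j\|^2-1)\le0$ in \eqref{eq:HLag}. Then $H$ is block diagonal with blocks $\|\x_j\|I$. The matrices $P$ are block diagonal, with blocks $\vb_j\vb_j^T$ for $j\in\mathcal K$ and zero blocks otherwise. Here $\mathcal K$ is any set with $\set{j}{\x_j\ne0}\subseteq\mathcal K\subseteq\set{j}{\|\vb_j\|=1}$.
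\hfill$\diamond$
\end{example}

\begin{example}[The nuclear norm]
Here $\x$ and $\vb$ are matrices, and $r^*$ is the indicator of $\set{v}{I-v^Tv\succeq0}$. Let $U_1$ and $U_2$ contain matching left and right singular vectors of $\vb$ for the singular value one. Then $F=\set{U_1ZU_2^T}{Z\succeq0}$. In \eqref{eq:HLag}, take for $\Phi(v)$ the Schur complement of $I-v^Tv$ on the range of $U_2$. If $\x=U_1\bar ZU_2^T$, the multiplier is $\nu=-\bar Z/2$, and a second-order expansion gives
\[
\ip{u}{Hu}=\ip{(\x^T\x)^{1/2}}{\;u^Tu+\Delta\,(I-\vb^T\vb)^\dagger\Delta},\qquad \Delta:=\vb^Tu+u^T\vb.
\]
Through the isometry $Z\mapsto U_1ZU_2^T$, the set $\partial_B\Pi_F(\x)$ is the Bouligand Jacobian at $\bar Z$ of the projection onto the semidefinite cone, extended by zero on $V^\perp$. That set is computed in \cite{PSS 03, MaS 06}.
\hfill$\diamond$
\end{example}

\subsection{PLQ penalties composed with linear maps}
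It is asked in \cite[Section 6]{SHN 26} whether $\theta_{\mathcal P,B}\circ M$ always has a $\C^2$-cone reducible conjugate. It does not.

\begin{example}
Let $\mathcal P=\R^4_+$, let $B$ be the $4\times4$ matrix of ones, and let $Mx=(x,-x)$ for $x\in\R^2$. Then $r:=\theta_{\mathcal P,B}\circ M=\frac12\|\cdot\|_\infty^2$ and $\partial r^*(0)=\{0\}$. Near $(t,0)$ with $t>0$ we have $r(x)=\frac12x_1^2$. Letting $t\downarrow0$ shows that $(0,1)\in\ker\partial^2r(0|0)$. By Corollary~\ref{cor:face}(a), $r^*$ is not $\C^2$-cone reducible at $0$.

The recession cone of $\mathcal P$ meets $\ker B$ only at $0$, so the compactness condition of \cite[Lemma 5.11]{SHN 26} holds. The example therefore also shows that the kernel formula of \cite[Theorem 5.12]{SHN 26} needs a further hypothesis.
\hfill$\diamond$
\end{example}

\section{Final Remarks}\label{sec:final}

When the conjugate is cone reducible, the generalized derivatives of $\partial r$ at a point are determined by one face and one symmetric matrix. When the function is cone reducible as well, the second reduction constrains that face enough to force semismoothness. For regularized least squares with such regularizers, the first-order condition \eqref{eq:CQ} then gives semismoothness of the solution map and fast local convergence of Newton's method.

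Two questions are left open.
\begin{itemize}
\item[i)] Our proof of strong semismoothness uses $\C^\infty$ reductions. We do not know whether reductions with Lipschitz second derivatives suffice.
\item[ii)] Proposition~\ref{prop:edge} allows the cones to vary along the edge. We do not know whether two-sided reducibility forces the face itself to be cone reducible. If it does, Corollary~\ref{cor:face}(c) would express the Jacobians through the tangent cone of the face in every such case.
\end{itemize}

\end{document}
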